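\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hn}{\mathcal H_n}

\begin{document}
\title{Optimal Density-Based Clustering from Instability Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The instability of a density clustering is the disagreement between level sets estimated from two disjoint parts of a sample. It is usually regarded as a measure of variance. We show that it also measures bias, and that it suffices for choosing the kernel bandwidth $h$ optimally. In $\R^d$, the expected area under the instability curve of the cluster tree, rescaled by $h^{d/2}$, is a constant minus a sum of bias and variance terms. The bandwidth that \emph{maximizes} the rescaled area is minimax adaptive for smoothness up to one. A correction by the instability of jittered points gives a rule whose excess mass loss is $1+o(1)$ times that of the best candidate bandwidth, for every bounded density with $d+1$ moments. For $d\le7$ this rule has a threshold at $n^{(8-d)/(d+4)}$ random splits, and for $d\ge9$ one split is enough. A related rule adapts to the smoothness at a single level.
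\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are independent observations with law $P$ and density $p$ on $\R^d$. Following \citet{hartigan}, the clusters at level $\lambda$ are the connected components of $L(\lambda)=\{x:p(x)>\lambda\}$, and the clusters at all levels form the cluster tree. Replacing $p$ by a kernel estimator gives an estimated tree, whose accuracy depends on the bandwidth $h$.

A popular way to tune a clustering method is to run it on two parts of the data and compare the results; see \citet{benhur}, \citet{lange} and the survey by \citet{lux}. For density clusters this approach was developed by \citet{rw} and by \citet{rsnw}, whose paper is our starting point. They treat instability as an estimate of variability, regard the loss as out of reach, and recommend the smallest $h$ whose instability is below a tolerance chosen by the user. This leaves open the question that motivates the approach: can one find an accurate clustering by looking only at instability?

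There are reasons to expect a negative answer. Two estimates with the same bandwidth have the same bias, which cancels when they are compared. Also, to first order the instability is a multiple of $(nh^d)^{-1/2}$, however smooth or rough $p$ may be.

We prove that the answer is positive. The information lies in the second-order term of the instability, and that term is the risk. Let $S(h)$ be the instability integrated over all levels and rescaled by $h^{d/2}$. Let $S'(h)$ be the same quantity with the test points jittered by the kernel. Our main result, Theorem \ref{thm:exact}, states that for suitable splitting proportions
\begin{equation}\label{eq:intro}
3S(h)-S'(h)=\Lambda_n-(1+o_P(1))\,\ell(h)
\end{equation}
uniformly over the candidate bandwidths. Here $\ell(h)$ is the realized excess mass loss of the tree built from the whole sample, and $\Lambda_n$ does not depend on $h$. No smoothness or margin condition is needed. Maximizing the left side is therefore asymptotically optimal with constant one, the property that \citet{stone} proved for least squares cross-validation. Maximizing $S$ alone already gives minimax rates for smoothness up to one. The direction is opposite to the usual one: after rescaling, the best bandwidth is the \emph{least} stable.

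Adaptive rates can be obtained by other means, such as holding out data to estimate the excess mass \citep{rw}, comparing different bandwidths \citep{gl}, or the procedures of \citet{ssn} and \citet{sst}. The theory of stability has been less favorable. For $k$-means, \citet{bendavid} showed that limiting stability reflects uniqueness of the optimum rather than correctness. \citet{shamir} introduced the idea of studying a rescaled instability, and found its first-order limit. For the Lasso, \citet{limyu} combine stability with cross-validation in order to account for fit. We know of no earlier oracle inequality for the loss of a bandwidth chosen from instability alone.

Section \ref{sec:prelim} lists the assumptions and Section \ref{sec:loss} describes the loss. The results on stability are in Section \ref{sec:stab}, followed by examples in Section \ref{sec:ex} and a discussion in Section \ref{sec:disc}. All proofs are in Section \ref{sec:proofs}. The letters $c,C$ stand for positive constants that may differ between occurrences. Unless stated otherwise they depend only on $d$ and on the quantities $K,M,q$ introduced below.

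\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\mu$ for Lebesgue measure, $v_d$ for the volume of the unit ball, $\Delta$ for symmetric difference and $A\oplus r$ for the closed $r$-neighborhood of $A$. The relation $x\asymp y$ means $cy\le x\le Cy$. Let $n\ge3$ and
\[
m=n-1,\qquad t=t(h)=\frac1{mh^d},\qquad I_p=\int p^{3/2}.
\]
A bandwidth is \emph{admissible} if $h\le1$ and $t(h)\le1/\log n$. All bandwidths below are admissible, and $\Hn$ is a finite, nonrandom set of them. The \emph{dyadic grid} consists of all admissible powers of $1/2$.

\subsection{Assumptions}

\begin{itemize}
\item[(A)] $p\le M$ and $\int\|x\|^{d+1}p(x)\,dx\le M$.
\item[(K1)] $K$ is a bounded symmetric probability density, supported in the unit ball and bounded away from zero near the origin.
\item[(K2)] Either $K$ is the spherical kernel (uniform on the unit ball), and we put $q_K=1/6$, or $K$ is continuous on $\R^d$, and we put $q_K=1/18$.
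\end{itemize}
Conditions (A) and (K1) are in force throughout. We say so when (K2) is used.

\subsection{Estimating the Density}

Put $K_h=h^{-d}K(\cdot/h)$, $\kappa=\int K^2$, $p_h=K_h*p$ and
\[
\hat p_h(u)=\frac1n\sum_{i=1}^nK_h(u-X_i),\qquad \hat L_h(\lambda)=\{u:\hat p_h(u)>\lambda\}.
\]
This is the estimator to be tuned. The estimators used to measure instability have the kernel $K^\circ=\sqrt K/\int\sqrt K$. For the spherical kernel $K^\circ=K$. If $K$ is the biweight kernel, $K^\circ$ is the Epanechnikov kernel.

\section{Estimating the level set and cluster tree}\label{sec:loss}

At a single level we use the loss of \citet{rsnw}, namely $\mathcal L(h,\lambda)=P(L(\lambda)\Delta\hat L_h(\lambda))$. For the tree we integrate the excess mass loss \citep{polonik,rw} over all levels:
\[
\ell(h)=\frac32\int_0^\infty\left(\int_{L(\lambda)\Delta\hat L_h(\lambda)}|p-\lambda|\,d\mu\right)\frac{d\lambda}{\sqrt\lambda}.
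\]
By Fubini's theorem, $\ell(h)=\int\Phi(p,\hat p_h)$, where
\[
\Phi(x,y)=2x^{3/2}-3x\sqrt y+y^{3/2}=(\sqrt x-\sqrt y)^2(2\sqrt x+\sqrt y).
\]
This is the density power divergence of order $1/2$ \citep{basu}, which lies between the Hellinger and $L_2$ losses. Cross-validation for such divergences was proposed by \citet{dhaker}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:compare}
\int_0^\infty\mathcal L(h,\lambda)\,d\lambda=\int|\hat p_h-p|\,p
\le\Bigl(\ell(h)\int p^2(\sqrt p+\sqrt{\hat p_h})\Bigr)^{1/2}\le C\sqrt{\ell(h)}.
\end{equation}

Define the bias term, the variance term and their sum by
\[
b(h)=\int\Phi(p,p_h),\qquad V(h)=\frac34\,\kappa\, t\int\sqrt p,\qquad R(h)=b(h)+V(h).
\]
We also need the squared modulus of continuity
\[
\omega(h)=\iint K_h(x-y)\bigl(p(x)^{3/4}-p(y)^{3/4}\bigr)^2dx\,dy .
\]

\begin{lemma}\label{lem:bias}
We have $V(h)\asymp t$, $\ ch^4\le b(h)\le C\omega(h)$ and $\omega(h)\ge ch^2$.
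\end{lemma}

\begin{lemma}\label{lem:risk}
We have $\E\ell(h)\le CR(h)$ and $\Var\,\ell(h)\le CR(h)/n$. For fixed $p$, $\E\ell(h)/R(h)\to1$ uniformly over admissible $h$ as $n\to\infty$.
\end{lemma}

\section{Stability}\label{sec:stab}

We begin with an informal account. At a point $u$, the difference between two independent kernel estimates is roughly a centered normal variable with variance proportional to $p_h(u)/(nh^d)$. The rescaled mean absolute difference at a new observation is therefore close to $\int p\sqrt{p_h}$. Smoothing makes this smaller than $I_p$, by an amount of order $\omega(h)$. The normal approximation also has an error, of order $t$, and this error has the same sign. So both oversmoothing and undersmoothing reduce the rescaled instability.

\subsection{Stability for density cluster trees}

Fix $q\in(0,1/2)$. A \emph{split} consists of labels $\epsilon_1,\ldots,\epsilon_n$, equal to $1,-1,0$ with probabilities $q,q,1-2q$, and vectors $W_1,\ldots,W_n$ with density $K$. All are independent of each other and of the data. The points labeled $\pm1$ give the estimates
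\[
\hat p_h^\pm(u)=\frac1{qn}\sum_{j:\epsilon_j=\pm1}K_h^\circ(u-X_j),\qquad
\hat L_h^\pm(\lambda)=\{\hat p_h^\pm>\lambda\},
\]
and the remaining points measure their disagreement:
\[
\Xi_n(h,\lambda)=\frac1{(1-2q)n}\sum_{i:\epsilon_i=0}\one\bigl\{X_i\in\hat L_h^+(\lambda)\Delta\hat L_h^-(\lambda)\bigr\}.
\]
This is the instability of \citet{rsnw}, with independent labels in place of three groups of equal size. Let $S(h)$ be the average, over $B$ independent splits, of
\[
c_nh^{d/2}\int_0^\infty\Xi_n(h,\lambda)\,d\lambda,\qquad c_n=\frac n2\sqrt{\frac{\pi q}m}\int\sqrt K .
\]
The factor $c_n$ does not affect any of our rules. We allow $B=\infty$, which means the expectation over splits given the data. The same splits may be used for all $h$.

\begin{theorem}\label{thm:mean}
If $q\le1/6$, then for all $n\ge3$ and all admissible $h$,
\[
c\,\bigl(\omega(h)+t(h)\bigr)\le I_p-\E S(h)\le C\,\bigl(\omega(h)+t(h)\bigr).
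\]
\end{theorem}

This suggests the rule
\[
\hat h=\arg\max_{h\in\Hn}S(h).
\]
Ties may be broken in any measurable way. The effects of the grid and of the number of splits are summarized by
\[
\delta_n(k)=\sum_{h\in\Hn}\left\{\frac1{n(h^k+t)}+\frac{h^d}{B(h^k+t)^2}\right\}.
\]
If $B\ge n^2$, the second term is at most the first. In that case $\delta_n(k)\le C|\Hn|n^{-d/(d+k)}$, and for the dyadic grid the factor $|\Hn|$ can be dropped.

\begin{theorem}\label{thm:oracle}
If $q\le1/6$, then with probability at least $1-C\delta_n(2)$,
\[
\ell(\hat h)+\omega(\hat h)+t(\hat h)\le C\min_{h\in\Hn}\bigl(\omega(h)+t(h)\bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Suppose that $\|p^{3/4}(\cdot+z)-p^{3/4}\|_2\le A\|z\|^s$ for all $z$, where $0<s\le1$. Use the dyadic grid, $q\le1/6$ and $B\ge n^2$. For large $n$, with probability at least $1-Cn^{-d/(d+2)}$,
\[
\ell(\hat h)\le Cn^{-2s/(2s+d)},\qquad\int_0^\infty\mathcal L(\hat h,\lambda)\,d\lambda\le Cn^{-s/(2s+d)},
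\]
where $C$ also depends on $A$.
\end{corollary}

\noindent{\bf Remarks.}
\begin{enumerate}
\item These are the minimax rates. The standard lower bound, which perturbs a smooth density on a ball where it is positive \citep[Chapter 2]{tsybakov}, applies to both losses.
\item By Theorem \ref{thm:mean}, the expected area under the instability curve is of order $(nh^d)^{-1/2}$ whenever $\omega+t$ is small. In that range it crosses a tolerance $\beta$ at $h\asymp(n\beta^2)^{-1/d}$, whatever the smoothness. A threshold thus discards the information that $\hat h$ uses.
\end{enumerate}

\subsection{Estimating the loss from the instability}

The modulus $\omega(h)$ is never of smaller order than $h^2$, while $b(h)$ can be of order $h^4$. Hence $\hat h$ undersmooths very smooth densities. To correct this, define $S'(h)$ exactly as $S(h)$, but with the test point $X_i$ in $\Xi_n$ replaced by $X_i+hW_i$. Put
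\[
J(h)=3S(h)-S'(h),\qquad\tilde h=\arg\max_{h\in\Hn}J(h).
\]

\begin{theorem}\label{thm:exact}
Let $p$ be any density satisfying (A). Assume (K2) and $\delta_n(4)\to0$, and put $\Lambda_n=\frac3n\sum_i\sqrt{p(X_i)}-I_p$.
\begin{enumerate}
\item If $q=q_K$, then
\[
\max_{h\in\Hn}\left|\frac{\Lambda_n-J(h)}{\ell(h)}-1\right|\to0
\qquad\text{and}\qquad
\frac{\ell(\tilde h)}{\min_{h\in\Hn}\ell(h)}\to1
\]
in probability.
\item For any fixed $q\in(0,1/2)$, the last ratio is at most $\max(q/q_K,\,q_K/q)+o_P(1)$.
\end{enumerate}
\end{theorem}

The condition on $\delta_n(4)$ holds, for instance, if $B\ge n^2$ and $|\Hn|=o(n^{d/(d+4)})$. The splitting proportions determine the weight that $J$ gives to variance. The correct proportions are $1:1:4$ for the spherical kernel and $1:1:16$ for continuous kernels, for every density and dimension. They differ because the spherical kernel estimate takes values in a lattice. Part 1 also shows that the minimizer of $J$ is asymptotically the worst candidate.

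\subsection{The number of splits}

\citet{rsnw} analyze one split and suggest repeated splitting as a refinement. In low dimensions it is necessary for our rule.

\begin{theorem}\label{thm:splits}
Assume (K2), let $q=q_K$, and write $\varrho_n=\ell(\tilde h)/\min_{h\in\Hn}\ell(h)$.
\begin{enumerate}
\item Let $d\le7$ and use the dyadic grid. If $B/n^{(8-d)/(d+4)}\to\infty$, then $\varrho_n\to1$ in probability for every $p$ satisfying (A).
\item Let $d\le7$ and use the dyadic grid. Suppose $B/n^{(8-d)/(d+4)}\to0$. For every continuous, compactly supported $p$ with $b(h)=O(h^4)$, there is $c>0$ such that $\liminf_n\mathbb P(\varrho_n>A)\ge c$ for all $A<\infty$.
\item Let $d\ge9$ and restrict the dyadic grid to $h\le\bar h_n$, where $\bar h_n\to0$. Then $\varrho_n\to1$ in probability for every $p$ satisfying (A), even if $B=1$.
\end{enumerate}
\end{theorem}

\subsection{Level Set Stability}

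Instability can also be aimed at one level $\lambda>0$ and at the loss $\mathcal L(h,\lambda)$. In this subsection $K$ is spherical and $q=1/2$, so that fair coins divide the sample in two. The test points form an independent sample of size $n$, with empirical measure $\hat P_Z$. Let $\eta=2/(nv_dh^d)$, and let $\check h$ maximize over the dyadic grid the average over all splits of
\begin{equation}\label{eq:levelscore}
h^{d/2}\int_\lambda^\infty(\hat P_Z-\lambda\mu)\bigl(\hat L_h^+(y)\Delta\hat L_h^-(y)\bigr)\,\frac{dy}{\sqrt{y+\eta}} .
\end{equation}
This rule again uses only the sizes of the regions where the two estimates disagree.

\begin{theorem}\label{thm:level}
Suppose that $p$ is supported in a ball of radius $A$, and that for some $s\in(0,2]$,
\[
\|p_h-p\|_\infty\le Ah^s\quad(h\le1),\qquad P(|p-\lambda|\le x)\le Ax\quad(x>0).
\]
Then for large $n$, with $C$ also depending on $A$ and $\lambda$,
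\[
\E\,\mathcal L(\check h,\lambda)\le C\Bigl\{n^{-s/(2s+d)}+(\log n/n)^{1/3}\Bigr\}.
\]
\end{theorem}

The bias condition holds for H\"older densities of order $s$. For $s=1$ the bound is $O((\log n/n)^{1/(d+2)})$ in every dimension, which is the rate \citet{rsnw} obtain with their theoretical bandwidth. For $s<d$ it is the minimax rate of \citet{rigollet}. The rule does not use $s$.

\section{Examples}\label{sec:ex}

The bandwidth orders below hold in probability, with the dyadic grid, $B\ge n^2$, (K2) and $q=q_K$.

\paragraph{Computation.} For the spherical kernel, the average over all splits needs no simulation. If $N_i$ is the number of other observations within distance $h$ of $X_i$, then $S(h)$ with $B=\infty$ is proportional to $h^{-d/2}\sum_i\E_\epsilon|\epsilon_1+\cdots+\epsilon_{N_i}|$.

\paragraph{Sharp clusters.} If $P$ is uniform on finitely many disjoint closed balls, then $\omega(h)\asymp b(h)\asymp h$. Both $\hat h$ and $\tilde h$ have the optimal order $n^{-1/(d+1)}$.

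\paragraph{Smooth clusters.} Let $p=f^4$, where $f$ is $C^2$ with compact support. Then $\omega(h)\asymp h^2$ and $|p_h-p|\le Ch^2(f^2+h^2)$. Use $\Phi(x,y)\le2(x-y)^2/\sqrt x$ where $|f|\ge h$, and $\Phi(x,y)\le2|x-y|^{3/2}$ elsewhere. This gives $b(h)\asymp h^4$. Thus $\hat h\asymp n^{-1/(d+2)}$, while $\tilde h$ has the optimal order $n^{-1/(d+4)}$. These densities satisfy the hypothesis of Theorem \ref{thm:splits}(2).

\section{Discussion}\label{sec:disc}

Instability detects bias because the noise level of a density estimate depends on the smoothed density. As the proofs show, averaging over splits turns the instability into a kind of leave-one-out score. Our results therefore give stability the same type of guarantee as cross-validation. They do not show that it is better than cross-validation.

Several questions remain. The constant one is proved for the loss $\ell$ and a finite grid; at a single level we obtain rates only. Our losses measure the mass of misclassified regions and do not control the number of connected components. Finally, the lower bound on the number of splits concerns the rule $\tilde h$. We do not know whether it extends to every rule based on $S$ and $S'$.

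\section{Proofs}\label{sec:proofs}

Put $w=\sqrt{p_h+t}$, so that $\sqrt t\le w\le C$. We often use
\begin{equation}\label{eq:phi}
\Phi(x,y)\asymp(x-y)(\sqrt x-\sqrt y)=\frac{(x-y)^2}{\sqrt x+\sqrt y}\asymp(x^{3/4}-y^{3/4})^2 .
\end{equation}
Let $\hat p$ be the estimate with kernel $K$ based on $n$ or $m$ observations. At each point it is a sum of independent terms in $[0,Ct]$. A direct calculation and Rosenthal's inequality give
\begin{equation}\label{eq:mom}
\E(\hat p-p_h)^2\le Ctp_h,\qquad\E(\hat p-p_h)^4\le Ct^2w^4 .
\end{equation}
The second bound remains true conditionally on any one observation, since fixing it changes $\hat p$ by at most $Ct$.

\medskip\noindent{\bf Proof of Lemma \ref{lem:bias}.}
The Cauchy--Schwarz inequality with weight $1+\|x\|^{d+1}$ shows that $\int\sqrt p$ and $\int\sqrt{p_h}$ are at most $C$, with uniformly small tails. In particular $\sqrt{p_h}\to\sqrt p$ in $L_1$ as $h\to0$. Since $\int\sqrt p\ge M^{-1/2}$, we get $V\asymp t$.

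Define
\[
\Omega=I_p-\int p\sqrt{p_h},\qquad
\tilde b=\iint K_h(x-u)\Phi(p(x),p_h(u))\,dx\,du=2I_p-2\int p_h^{3/2}.
\]
Expanding $\Phi$ gives $3\Omega=b+\tilde b/2$. The triangle inequality through $p_h(u)^{3/4}$ and \eqref{eq:phi} give $\omega\le C(b+\tilde b)$. Conversely, $\sqrt{p_h}\ge K_h*\sqrt p$, so
\[
\Omega\le\frac12\iint K_h(x-y)(p(x)-p(y))(\sqrt{p(x)}-\sqrt{p(y)})\,dx\,dy\le C\omega .
\]
Together with \eqref{eq:phi} and $p\le M$, this proves
\begin{equation}\label{eq:omega}
\Omega\asymp b+\tilde b\asymp\omega,\qquad b\ge c\|p-p_h\|_2^2,\qquad\omega\ge c\int p(p-p_h).
\end{equation}
Let $\mathcal F$ denote the Fourier transform. For $\|\xi\|\le c$ we have $|\mathcal Fp(\xi)|\ge1/2$ by (A), and $1-\mathcal FK(h\xi)\ge ch^2\|\xi\|^2$. Also $1-\mathcal FK\ge0$ everywhere. Plancherel's theorem and \eqref{eq:omega} now give $b\ge ch^4$ and $\omega\ge ch^2$. \qed

\begin{lemma}\label{lem:int}
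Let $F=F_{n,h}$ be functions with $|F|\le Ct(p/w+\sqrt{p_h})$. Then $\int|F|\le C(t+\sqrt{tb})$. Suppose also that $p$ is fixed, and that $F/t\to\gamma\sqrt p$ almost everywhere on $\{p>0\}$ along every admissible sequence $h_n\to0$. Then $\int F=\gamma t\int\sqrt p+o(R(h))$ uniformly over admissible $h$.
\end{lemma}

\begin{proof}
Let $E_h=\{p_h<p/2\}$. Off $E_h$ we have $|F|\le Ct\sqrt{p_h}$. On $E_h$ we have $p^{3/2}\le C\Phi(p,p_h)$, and so
\begin{equation}\label{eq:Eh}
\int_{E_h}|F|\le C\int_{E_h}(\sqrt t\,p+t\sqrt p)\le C\Bigl(tb\int_{E_h}\sqrt p\Bigr)^{1/2}+Ct\int_{E_h}\sqrt p .
\end{equation}
This proves the first claim. For the second it suffices to consider convergent sequences $h_n$; note that $t\to0$. If the limit is positive, $b$ is bounded below and the first claim suffices. If $h_n\to0$, then $p_h\to p$ almost everywhere. Hence $\int_{E_h}\sqrt p\to0$ and \eqref{eq:Eh} is $o(R)$. Finally, $\one_{E_h^c}F/t\to\gamma\sqrt p$ almost everywhere on $\R^d$, and it is dominated by $C\sqrt{p_h}$, which converges in $L_1$. So its integral converges.
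\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:risk}.}
We have $\E\ell=b+\int(3pe_1+e_2)$, where $e_1=\sqrt{p_h}-\E\sqrt{\hat p}$ and $e_2=\E\hat p^{3/2}-p_h^{3/2}$. Both vanish where $p_h=0$. Elsewhere, because $\E\hat p=p_h$,
\begin{equation}\label{eq:e12}
e_1=\E\frac{(\hat p-p_h)^2}{2\sqrt{p_h}(\sqrt{\hat p}+\sqrt{p_h})^2},\qquad
e_2=\E\frac{(\hat p-p_h)^2(2\sqrt{\hat p}+\sqrt{p_h})}{2(\sqrt{\hat p}+\sqrt{p_h})^2}.
\end{equation}
By \eqref{eq:mom}, $0\le e_1\le\min(\sqrt{p_h},Ct/\sqrt{p_h})\le Ct/w$ and $0\le e_2\le Ct\sqrt{p_h}$.

Fix a Lebesgue point with $p>0$ and let $h,t\to0$. Then $(\hat p-p_h)^2/t$ is bounded in $L_2$ and its mean tends to $\kappa p$. The other factors in \eqref{eq:e12} are bounded and converge in probability. Therefore, for either sample size,
\begin{equation}\label{eq:e1lim}
e_1/t\to\frac{\kappa}{8\sqrt p},\qquad e_2/t\to\frac38\kappa\sqrt p .
\end{equation}
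Lemma \ref{lem:int} gives both statements about $\E\ell$.

For the variance, let $k_i=K_h(\cdot-X_i)/n$ and $\ell_i=\int\Phi(p,\hat p_h-k_i)$, which does not depend on $X_i$. The derivative of $\Phi(x,z^2)$ in $z$ is $3(z^2-x)$. Hence
\[
|\ell-\ell_i|\le3\int(|\hat p_h-p|+k_i)\frac{k_i}{\sqrt{\hat p_h}} .
\]
Apply the Cauchy--Schwarz inequality, using $\int k_i=1/n$ and $\sum_ik_i=\hat p_h$, to get
\[
\sum_i(\ell-\ell_i)^2\le\frac{18}n\Bigl(\|\hat p_h-p\|_2^2+\sum_i\|k_i\|_2^2\Bigr).
\]
By \eqref{eq:omega} the right side has mean at most $C(b+t)/n$. The Efron--Stein inequality $\Var\,\ell\le\sum_i\E(\ell-\ell_i)^2$ completes the proof. \qed

\medskip\noindent{\bf A representation of the instability.}
Put
\[
a_j(u)=\sqrt{K_h(u-X_j)/m},\qquad \hat p_{-i}=\sum_{j\ne i}a_j^2,\qquad
D_i(u)=\sqrt{\frac\pi{4q}}\,\Bigl|\sum_{j\ne i}\epsilon_ja_j(u)\Bigr| .
\]
The levels at which the two estimates disagree about $u$ form an interval of length $|\hat p_h^+(u)-\hat p_h^-(u)|$. So, for one split, $S$ and $S'$ both have the form
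\begin{equation}\label{eq:rep}
\frac1n\sum_i\frac{\one\{\epsilon_i=0\}}{1-2q}D_i(U_i).
\end{equation}
For $S$ the point $U_i=X_i$ has density $g=p$. For $S'$ the point $U_i=X_i+hW_i$ has density $g=p_h$. For a real vector $a$ define $\psi(a)=\sqrt{\pi/(4q)}\,\E|\sum_j\epsilon_ja_j|$. Let $\psi_i(u)=\psi((a_j(u))_{j\ne i})$, the mean of $D_i(u)$ given the data.

\begin{lemma}\label{lem:labels}
Let $\sigma^2=\sum_ja_j^2>0$. Then $|\sigma-\psi(a)|\le C\max_ja_j^2/\sigma$. If $q\le1/6$, then $\psi(a)\le\sigma$.
\end{lemma}

\begin{proof}
Let $\chi(x)=1-2q(1-\cos x)$ and $\varphi(\theta)=\prod_j\chi(\theta a_j)$. The identity $|y|=\frac2\pi\int_0^\infty(1-\cos\theta y)\theta^{-2}d\theta$ gives
\begin{equation}\label{eq:fourier}
\sigma-\psi(a)=\frac1{\sqrt{\pi q}}\int_0^\infty\bigl(\varphi(\theta)-e^{-q\sigma^2\theta^2}\bigr)\frac{d\theta}{\theta^2}.
\end{equation}
The function $\chi_0(x)=(2+\cos x)/3$ satisfies $-(\log\chi_0)''=(1+2\cos x)/(2+\cos x)^2\le1/3$. Hence $\chi_0(x)\ge e^{-x^2/6}$. If $q\le1/6$, then $\chi=1-6q+6q\chi_0\ge\chi_0^{6q}\ge e^{-qx^2}$, and \eqref{eq:fourier} is nonnegative.

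Now let $q$ be arbitrary and suppose $\max_j|a_j|\le1$. We have $|\chi(x)|\le1-c(1-\cos x)$. Thus $|\varphi|\le\bar\varphi$, where $\bar\varphi(\theta)=\exp\{-c\sum_j(1-\cos\theta a_j)\}$. For $|\theta|\le1$ we have $\bar\varphi(\theta)\le e^{-c\sigma^2\theta^2}$ and
\begin{equation}\label{eq:taylor}
\log\varphi(\theta)=-q\sigma^2\theta^2+\frac{q(1-6q)}{12}\theta^4\sum_ja_j^4+O(\sigma^2\theta^6).
\end{equation}
So on $[0,1]$ the integrand of \eqref{eq:fourier} is bounded in absolute value by $C\sigma^2\theta^2e^{-c\sigma^2\theta^2}$, whose integral is at most $C/\sigma$.

The function $\bar\varphi$ is the characteristic function of a symmetric compound Poisson law, and $\tau(\theta)=(1-|\theta|)_+$ has a nonnegative Fourier transform. Hence $\int\bar\varphi(\theta)\tau(\theta-x)d\theta\le\int\bar\varphi\tau\le C/\sigma$ for all $x$. It follows that $\bar\varphi$ has integral at most $C/\sigma$ over each unit interval, and
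\begin{equation}\label{eq:tail}
\int_T^\infty\bigl(|\varphi(\theta)|+e^{-q\sigma^2\theta^2}\bigr)\frac{d\theta}{\theta^2}\le\frac C{T\sigma}\qquad(T\ge1).
\end{equation}
Take $T=1$ and use the homogeneity of $\psi$.
\end{proof}

\begin{lemma}\label{lem:point}
Let $r_i=\psi_i-(\hat p_{-i}+p_h)/(2w)$ and $e=\sqrt{p_h}-\E\psi_i$.
\begin{enumerate}
\item At every point, $\E(r_i^2\mid X_j)\le Ct^2/w^2$ for every $j$, and $|e|\le Ct/w$.
\item Under (K2), $e/t\to3\kappa q_K/(8q\sqrt p)$ at every Lebesgue point with $p>0$, as $h,t\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $x=\hat p_{-i}$. Then
\[
r_i=(\psi_i-\sqrt x)-\frac{(\sqrt x-w)^2}{2w}+\frac t{2w}.
\]
By Lemma \ref{lem:labels}, $|\psi_i-\sqrt x|\le C\min(t/\sqrt x,\sqrt x)$. This is at most $Ct/w$ if $\sqrt x\ge w/2$, and at most $C(\sqrt x-w)^2/w$ otherwise. Also $(\sqrt x-w)^2\le(x-p_h-t)^2/w^2$. Therefore
\begin{equation}\label{eq:rem}
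|r_i|+|\psi_i-\sqrt x|\le C\Bigl(\frac tw+\frac{(x-p_h)^2}{w^3}\Bigr).
\end{equation}
Now use \eqref{eq:mom}. For the bound on $e$, note that $e=\sqrt{p_h}-p_h/w-\E r_i$ and
\begin{equation}\label{eq:w}
0\le\sqrt{p_h}-p_h/w\le t/w\le\sqrt t .
\end{equation}

(2) Fix the point $u$. Put $\bar a_j=a_j(u)/\sqrt{t\|K\|_\infty}\in[0,1]$ for $j\ne i$, and let $\sigma$ and $\varphi$ refer to $\bar a$. By Chebyshev's inequality, $x=t\|K\|_\infty\sigma^2\to p(u)$ and $\sigma^{-2}\sum_j\bar a_j^4\to\kappa/\|K\|_\infty$ in probability. We find the limit of $\sigma(\sigma-\psi(\bar a))$ from \eqref{eq:fourier}.

On $[0,1]$ substitute $\theta=y/\sigma$. By \eqref{eq:taylor} and dominated convergence, this interval contributes in the limit
\[
\frac1{\sqrt{\pi q}}\,\frac{q(1-6q)}{12}\,\frac\kappa{\|K\|_\infty}\int_0^\infty y^2e^{-qy^2}dy=\frac{1-6q}{48q}\,\frac\kappa{\|K\|_\infty}.
\]
By \eqref{eq:tail}, it remains to treat $[1,T]$ for fixed $T$ and then let $T\to\infty$. The Gaussian term is negligible there.

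Suppose $K$ is continuous. Uniformly in $\theta$,
\[
h^{-d}\,\E(1-\cos\theta\bar a_j)\to p(u)\int\Bigl(1-\cos\bigl(\theta\sqrt{K/\|K\|_\infty}\bigr)\Bigr).
\]
The limit is continuous in $\theta$. It is positive for $\theta>0$, because $K$ takes arbitrarily small positive values on open sets. By independence, $\E|\varphi(\theta)|\le e^{-c'/t}$ on $[1,T]$ for large $n$, with $c'>0$ depending on $u$ and $T$. So $[1,T]$ contributes nothing.

Suppose $K$ is spherical. Then $\kappa=\|K\|_\infty$, $\bar a_j\in\{0,1\}$ and $\varphi=\chi^{\sigma^2}$. We have $|\chi|<1$ except at the multiples of $2\pi$. By Laplace's method these points contribute in total
\[
\frac1{\sqrt{\pi q}}\sum_{k\ge1}\frac{\sqrt{\pi/q}}{(2\pi k)^2}=\frac1{24q}.
\]

In both cases we obtain, in probability,
\[
\frac{\sqrt x(\sqrt x-\psi_i)}t=\|K\|_\infty\,\sigma(\sigma-\psi(\bar a))\to\kappa\Bigl(\frac{3q_K}{8q}-\frac18\Bigr).
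\]
By \eqref{eq:rem}, $(\sqrt x-\psi_i)/t$ is bounded in $L_2$, so its mean converges too. Since $e=e_1+\E(\sqrt x-\psi_i)$, the claim follows from \eqref{eq:e1lim}.
\end{proof}

The fluctuations of $S$ and $J$ can be much larger than the risk. The next lemma isolates a part that is common to all bandwidths. Put $Z_n=n^{-1}\sum_i\sqrt{p(X_i)}$, which has mean $I_p$.

\begin{lemma}\label{lem:var}
We have
\[
\Var\bigl(S-\tfrac32Z_n\bigr)\le C\Bigl(\frac{\omega+t}n+\frac{h^d}B\Bigr),\qquad
\Var(J-3Z_n)\le C\Bigl(\frac Rn+\frac{h^d}B\Bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: sums of local terms.} Let $H_i$ be either the $i$th summand of \eqref{eq:rep}, with $\beta=1$, or $r_i(U_i)$, with $\beta=t$. We claim that
\begin{equation}\label{eq:local}
\Var\Bigl(\frac1n\sum_iH_i\Bigr)\le C\beta^2h^d .
\end{equation}
In both cases $\E(H_i^2\mid X_i,W_i,X_j,W_j)\le C\beta^2/w(U_i)^2$. In the first case this is because $\E(D_i^2\mid X_j)\le Cw^2$ and $w\le C$. In the second it is Lemma \ref{lem:point}.

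Choose $r_0$ so that $K\ge c$ on the ball of radius $r_0$, and tile $\R^d$ by cubes $Q$ of diameter $r_0h$. On $Q$ we have $p_h\ge ch^{-d}P(Q)$. Hence $\int_Qg/w^2\le Ch^d$ for both choices of $g$. Put $F_Q=n^{-1}\sum_i\one\{U_i\in Q\}H_i$. Expanding the square and using the Cauchy--Schwarz inequality and $nw^2\ge h^{-d}$,
\[
\E F_Q^2\le C\beta^2\Bigl\{\Bigl(\int_Q\frac gw\Bigr)^2+\frac1n\int_Q\frac g{w^2}\Bigr\}\le C\beta^2h^d\int_Qg .
\]

For a set $A$, let $\zeta_i^A$ equal $(X_i,W_i,\epsilon_i)$ if $X_i\in A$, and a fixed symbol $*$ otherwise. Then $F_Q$ is a function of $(\zeta_i^A)_{i\le n}$ with $A=Q\oplus h$. Let $A,A'$ be disjoint, each of probability at most $1/2$. Functions $f(\zeta_1^A)$ and $f'(\zeta_1^{A'})$ may be shifted to vanish at $*$. Then $\Cov(f,f')=-\E f\,\E f'$ and $(\E f)^2\le P(A)\E f^2\le2P(A)\Var f$. So their correlation is at most $2\sqrt{P(A)P(A')}$ in absolute value. For independent pairs, the maximal correlation between the vector of first components and the vector of second components equals the largest maximal correlation of a single pair \citep{wits}. Thus the same bound holds for the correlation of $F_Q$ and $F_{Q'}$.

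For a family of cubes whose sets $Q\oplus h$ are disjoint and have probability at most $1/2$, we conclude that
\[
\Var\sum_QF_Q\le\sum_Q\Var F_Q+2\Bigl(\sum_Q\sqrt{P(Q\oplus h)\Var F_Q}\Bigr)^2\le3\sum_Q\Var F_Q .
\]
The tiling is the union of at most $C$ such families and at most $C$ single cubes. This proves \eqref{eq:local}.

\emph{Step 2: reduction to U-statistics.} By \eqref{eq:local} with $\beta=1$, replacing $S$ and $S'$ by their means given the data changes them by $O(h^d/B)$ in mean square. These means are $n^{-1}\sum_i\psi_i(U_i)$, averaged over the $W_i$. By \eqref{eq:local} with $\beta=t$, the terms $r_i$ contribute a variance of at most $Ct^2h^d\le Ct/n$. What remains is a U-statistic of order two, whose kernel is the average over $W_i$ of
\[
\frac{K_h(U_i-X_j)+p_h(U_i)}{2w(U_i)} .
\]
This kernel has second moment at most $Ch^{-d}\int gp_h/w^2\le Ch^{-d}$. So the degenerate part of the Hoeffding decomposition has variance at most $C/(n^2h^d)\le Ct/n$.

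\emph{Step 3: the linear parts.} Up to additive constants, the linear parts for $S$ and $S'$ are the sample means of
\[
\frac{p_h}w+\frac12K_h*\frac pw=\frac32\sqrt p+f_1+\frac{f_2+f_3}2
\qquad\text{and}\qquad
\frac32K_h*\frac{p_h}w=\frac32\sqrt p+\frac32f_3,
\]
where
\[
f_1=\frac{p_h}w-\sqrt p,\qquad f_2=K_h*\frac{p-p_h}w,\qquad f_3=K_h*\frac{p_h}w-\sqrt p .
\]
By \eqref{eq:w}, Jensen's inequality and \eqref{eq:omega},
\[
\int f_1^2p\le C(t+b),\qquad\int f_2^2p\le\int\frac{p_h(p-p_h)^2}{w^2}\le Cb,\qquad\int f_3^2p\le C(t+\tilde b).
\]
The first bound of the lemma follows from $b+\tilde b\le C\omega$. In $J=3S-S'$ the function $f_3$ cancels, leaving $3\sqrt p+3f_1+\frac32f_2$. This gives the second bound.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:mean}.}
By \eqref{eq:rep}, $I_p-\E S=\Omega+\int pe$. The upper bound follows from \eqref{eq:omega} and Lemmas \ref{lem:int} and \ref{lem:point}.

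For the lower bound, Lemma \ref{lem:labels} gives $e\ge e_1\ge0$, where $e_1$ is computed with $m$ observations. For any constant $h_0$ and $h\ge h_0$ we have $\Omega\ge ch_0^2\ge ch_0^2t$. So it suffices to show that $\int pe_1\ge ct$ for $h\le h_0$.

By (A), a ball of radius $C$ has probability at least $1/2$. It meets at most $Ch^{-d}$ of the cubes used in Lemma \ref{lem:var}. For a small enough $c$, the cubes with $P(Q)\ge ch^d$ therefore have total probability at least $1/4$. At a point of such a cube, $Y=\hat p_{-i}-p_h$ satisfies
\[
\E Y^2=\frac{K_h^2*p-p_h^2}m\ge\frac{ch^{-d}-M^2}m\ge ct
\]
if $h_0$ is small. Also $\E Y^4\le Ct^2$, so $\E|Y|\ge c\sqrt t$ by H\"older's inequality. By \eqref{eq:e12} and the Cauchy--Schwarz inequality, $e_1\ge(\E|Y|)^2/(8p_h^{3/2})\ge ct$ on these cubes. \qed

\medskip\noindent{\bf Proof of Theorem \ref{thm:oracle} and Corollary \ref{cor:rate}.}
Let $\rho(h)=I_p-\E S(h)$. By Theorem \ref{thm:mean} and Lemma \ref{lem:bias}, $\rho\asymp\omega+t\ge c(h^2+t)$ and $R\le C\rho$. Apply Chebyshev's inequality with Lemmas \ref{lem:risk} and \ref{lem:var}. With probability at least $1-C\delta_n(2)$, all $h\in\Hn$ satisfy
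\[
\bigl|S(h)-\E S(h)-\tfrac32(Z_n-I_p)\bigr|\le\rho(h)/2,\qquad\ell(h)\le C\rho(h).
\]
On this event $S(\hat h)\ge S(h)$ implies $\rho(\hat h)\le3\rho(h)$, which proves the theorem. For the corollary, note that $\omega(h)\le A^2h^{2s}$, take $h\asymp n^{-1/(2s+d)}$, and use \eqref{eq:compare}. \qed

\medskip\noindent{\bf Proof of Theorem \ref{thm:exact}.}
By \eqref{eq:rep}, $\E J=\int(3p-p_h)(\sqrt{p_h}-e)$. Hence
\[
2I_p-\E J=b+\int(3p-p_h)e=b+\frac{q_K}qV+o(R)
\]
uniformly in $h$, by Lemmas \ref{lem:int} and \ref{lem:point}. Moreover,
\[
\Lambda_n-J=(2I_p-\E J)-\bigl\{J-\E J-3(Z_n-I_p)\bigr\}.
\]
Recall that $R\ge c(h^4+t)$. By Lemmas \ref{lem:risk} and \ref{lem:var}, outside an event of probability $C\delta_n(4)/x^2$, both the term in braces and $\ell-\E\ell$ are at most $xR$ in absolute value for all $h\in\Hn$. Thus, uniformly over $\Hn$,
\[
\Lambda_n-J=(1+o_P(1))\Bigl(b+\frac{q_K}qV\Bigr),\qquad\ell=(1+o_P(1))(b+V).
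\]
Since $\tilde h$ minimizes $\Lambda_n-J$, both parts follow. \qed

\medskip\noindent{\bf Proof of Theorem \ref{thm:splits}.}
On the dyadic grid,
\[
\delta_n(4)\le Cn^{-d/(d+4)}+B^{-1}\sum_{h\in\Hn}\min(h^{d-8},m^2h^{3d}).
\]
The sum is $O(n^{(8-d)/(d+4)})$ in part 1 and $O(\bar h_n^{d-8})$ in part 3. These parts follow from Theorem \ref{thm:exact}.

In part 2 constants may depend on $p$. Here $R(h)\asymp h^4+t$. Put $h_*=n^{-1/(d+4)}$, so that $Bh_*^{8-d}\to0$. Choose $h=h_n\in\Hn$ with $h/h_*\to\infty$ and $Bh^{8-d}\to0$. Then $h\to0$, and $R(h)=o(\sigma_n)$, where $\sigma_n^2=h^d/B$. Let $N=J(h)-\E(J(h)\mid X)$, where $X$ denotes the data. We show below that
\begin{equation}\label{eq:noise}
\E N^2\ge c\sigma_n^2,\qquad\E N^4\le C\sigma_n^4 .
\end{equation}
Since $\E N=0$, this gives $\E N_+=\E|N|/2\ge c\sigma_n$. The Paley--Zygmund inequality then gives $\mathbb P(N>c\sigma_n)\ge c$.

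Lemma \ref{lem:var} with $B=\infty$ and the expansion of $\E J$ show that $J(h)=\Lambda_n+N+o_P(\sigma_n)$. Fix $A'$. The number of $h'\in\Hn$ with $R(h')\le A'h_*^4$ is bounded, and all of them are of order $h_*$. For each of them,
\[
J(h')=\Lambda_n+O_P\bigl(h_*^4+\sqrt{h_*^d/B}\bigr)=\Lambda_n+o_P(\sigma_n).
\]
Hence $\liminf_n\mathbb P(R(\tilde h)>A'h_*^4)\ge c$, with $c$ independent of $A'$. By Lemma \ref{lem:risk}, $\ell/R\to1$ in probability uniformly on the grid, whatever $B$ is. Since $\min_{\Hn}R\le Ch_*^4$, part 2 follows.

It remains to prove \eqref{eq:noise}. Given $X$, the variable $N$ is a mean of $B$ independent, identically distributed centered terms, so we may take $B=1$. Then $J=n^{-1}\sum_iY_i$, with
\[
Y_i=\frac{\one\{\epsilon_i=0\}}{1-2q}\bigl(3D_i(X_i)-D_i(X_i+hW_i)\bigr).
\]
With the cubes of Lemma \ref{lem:var}, let $F_Q=n^{-1}\sum_{i:X_i\in Q}Y_i$, and let $n_Q$ count the observations in $Q\oplus2h$. Then $\E(F_Q^4\mid X)\le C(n_Q/n)^4(tn_Q)^2$. Since $\E n_Q^6\le C(nh^d)^6$, we get $\E F_Q^4\le Ch^{4d}$. Only $O(h^{-d})$ cubes meet the support. They fall into at most $C$ families, within each of which the $F_Q$ are independent given $X$. Therefore $\E N^4\le C(\sum_Q(\E F_Q^4)^{1/2})^2\le Ch^{2d}$.

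For the lower bound, let $Y_2^*$ be computed from an independent split. Dropping the diagonal terms of the conditional variance,
\[
\E N^2\ge\frac mn\E\,Y_1(Y_2-Y_2^*)=\frac mnh^d\iint p(x)p(x+hy)\gamma_n(x,y)\,dy\,dx,
\]
where $\gamma_n(x,y)=\E\{Y_1(Y_2-Y_2^*)\mid X_1=x,X_2=x+hy\}$. This function is uniformly bounded and vanishes for $\|y\|>4$.

Let $G$ be a centered stationary Gaussian field with covariance $\sqrt K*\sqrt K$. Fix $x$ with $p(x)>0$. By the Lindeberg theorem, the finite-dimensional laws of $z\mapsto\sum_{j>2}\epsilon_ja_j(x+hz)$ converge to those of $\sqrt{2qp(x)}\,G$. Jointly, the starred sums converge to an independent copy. Fourth moments are bounded, and the terms $j=1,2$ are $O(\sqrt t)$. With $\gamma(y)=\Cov(|G(0)|,|G(y)|)$, it follows that
\[
\gamma_n(x,y)\to\frac\pi2p(x)\,(9\gamma-6K*\gamma+K*K*\gamma)(y).
\]
Thus $\liminf h^{-d}\E N^2\ge2\pi\int p^3\int\gamma$. Absolute values of centered jointly normal variables are nonnegatively correlated, and $\gamma$ is continuous with $\gamma(0)>0$. So $\int\gamma>0$. \qed

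\medskip\noindent{\bf Proof of Theorem \ref{thm:level}.}
Put $j=\lambda/\eta$, so that $j\asymp1/t\ge\log n$. For an integer $N$, let $N^+$ be Binomial$(N,1/2)$, let $N^-=N-N^+$, and define
\[
g(N)=\sqrt\pi\,\E\Bigl|\sqrt{(N^+\vee j)+1}-\sqrt{(N^-\vee j)+1}\Bigr| .
\]
Let $N_h(u)$ count the $X_i$ within distance $h$ of $u$, and put $G_h=g(N_h)$. Integrating over $y$ shows that the average of \eqref{eq:levelscore} equals $\int G_h\,d(\hat P_Z-\lambda\mu)$ times a positive factor that does not depend on $h$.

\emph{Step 1: $G_h$ is close to the indicator of $\hat L_h(\lambda)=\{N_h>2j\}$.} Let $g_0$ be defined as $g$, with $j$ replaced by $0$. With $D=N^+-N^-$,
\[
\bigl|\sqrt{N^++1}-\sqrt{N^-+1}\bigr|=\frac{|D|}{\sqrt{2(N+2)}}\Bigl(1+\frac{D^2}{8(N+2)^2}+O(D^4/N^4)\Bigr).
\]
Stirling's formula gives $\E|D|=\sqrt{2N/\pi}\,\{1-(-1)^N/(4N)+O(N^{-2})\}$. Also $\E|D|^3\sim2N\sqrt{2N/\pi}$ and $\E|D|^5=O(N^{5/2})$. Hence
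\[
g_0(N)=1-\frac{3+(-1)^N}{4N}+o(1/N).
\]
Now $g\le g_0$, and $g(N)=0$ for $N\le j$. So for large $n$ we have $0\le g\le1$. The triangle inequality gives, for all $N$,
\begin{equation}\label{eq:g}
g(N)\le\frac{C\,\E(N^+-j)_+}{\sqrt j},\qquad1-g(N)\le\frac Cj+\frac{C\,\E(j-N^+)_+}{\sqrt j}.
\end{equation}
(For $N<j$ the second bound holds because $\E(j-N^+)_+\ge j/2$.)

The quantity $\sqrt\pi\,\E\{\sqrt{(N^+\vee N^-)+1}-\sqrt{N/2+1}\}$ tends to $1/2$ as $N\to\infty$. It is a lower bound for $g(N)$ if $N>2j$, and an upper bound if $N\le2j$. Put $f_h=\one_{L(\lambda)}-G_h$. For large $n$ it follows that $|f_h|\ge1/3$ on $L(\lambda)\Delta\hat L_h(\lambda)$. Define
\[
\mathcal E(h)=\int(p-\lambda)f_h=\int|p-\lambda|\,|f_h| .
\]
For every $x>0$ we have $\int|f_h|dP\le Ax+M\mathcal E(h)/x$. Therefore
\begin{equation}\label{eq:margin}
\mathcal L(h,\lambda)\le3\int|f_h|\,dP\le C\sqrt{\mathcal E(h)} .
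\end{equation}

\emph{Step 2: the mean of $\mathcal E(h)$.} Let $\varepsilon=Ah^s+\sqrt t$. Where $|p-\lambda|\ge2\varepsilon$, the number $p_h-\lambda$ has the sign of $p-\lambda$ and at least half its size. The estimate $\hat p_h^+=\eta N^+$ has mean $p_h$ and fourth central moment at most $Ct^2$. Average \eqref{eq:g} over the data and use $\E(Y-x)_+\le\E Y^4/x^3$. At these points we obtain
\[
\E|f_h|\le Ct+Ct^{3/2}|p-\lambda|^{-3}.
\]
The function $f_h$ vanishes outside a ball of radius $A+1$. Within that ball, $\mu(|p-\lambda|\le x)\le Cx$ for all $x>0$. Hence
\[
\E\mathcal E(h)\le C\varepsilon^2+Ct+Ct^{3/2}/\varepsilon\le C(h^{2s}+t).
\]

\emph{Step 3: selection.} This is the usual hold-out argument. The bandwidth $\check h$ minimizes $\mathcal E(h)+\int f_h\,d(\hat P_Z-P)$. Condition on $X$ and apply Bernstein's inequality, using $|f_h|\le1$ and \eqref{eq:margin}. With probability at least $1-C/n$, all $h$ in the grid satisfy
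\[
\Bigl|\int f_h\,d(\hat P_Z-P)\Bigr|\le C\mathcal E(h)^{1/4}\sqrt{\frac{\log n}n}+\frac{C\log n}n\le\frac{\mathcal E(h)}2+C\Bigl(\frac{\log n}n\Bigr)^{2/3}.
\]
On this event $\mathcal E(\check h)\le3\mathcal E(h)+C(\log n/n)^{2/3}$ for every such $h$. Take $h\asymp n^{-1/(2s+d)}$, and combine \eqref{eq:margin} with Step 2 and the bound $\mathcal L\le1$. \qed

\end{document}
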